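# Can We Trust the Contrastive Posterior? A Shared-Negatives Perspective

Claude

*Autonomous unpublished manuscript*

## Abstract

The Bayesian formulation of contrastive learning treats a product of softmax probabilities as a likelihood. Because anchors share their negative samples, this product is not the likelihood of the data, and the resulting posterior could be overconfident. We show that the outcome depends on how negatives are shared. With in-batch negatives, the contrastive likelihood ratio has expectation at most one, for every distribution, score function and batch size. With a sliding queue, this expectation can be exponentially large, but the power $1/8$ restores the bound for every queue length. With a frozen bank, no fixed power does. These inequalities give finite-sample confidence sets, and a posterior contraction rate of order $p\log(N/\beta)/N$ for $p$ parameters, $N$ pairs and temperature $\beta$. In regular well-specified models, we also show that the usual credible sets are asymptotically conservative for both batches and queues.

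## 1 Introduction

Chen et al. [1] recast contrastive learning as posterior inference. They attach a Gamma variable to each anchor and show that integrating these variables out leaves

$$p(\theta\mid\mathcal D)\;\propto\;\prod_i\frac{s_{i+}}{s_{i+}+\sum_k s_{ik-}},\tag{1}$$

where $s_{i+}$ and $s_{ik-}$ are the positive and negative similarity scores. They use (1) to derive an optimizer. We ask whether it also works as a posterior: *does its spread describe what the data reveal about the encoder?*

There is reason for doubt. One sample appears in up to thousands of factors of (1), and posteriors built from overlapping factors generally need recalibration [2]. Hölder's inequality gives a generic repair, which is to raise (1) to the power $1/B$ for batch size $B$. This counts an entire batch as one observation.

We show that this loss is unnecessary. Our contributions are as follows.

- We prove a finite-sample likelihood-ratio inequality with power $1$ for in-batch negatives, and with power $1/8$ for queues of any length. We also give sharing schemes for which it fails.
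- We prove a fast contraction rate for (1), and for its mode. The constants do not grow with the number of negatives, and the temperature enters only through a logarithm.
- We compute the asymptotic gap between the posterior covariance and the sampling covariance, and show that it is positive semidefinite.

## 2 Calibration of the Contrastive Posterior

### 2.1 Setup

Let $(X_i,Y_i)$, $i\le N$, be i.i.d. positive pairs. Their law $P$ has a density $r>0$ with respect to $P_X\otimes P_Y$. A *score* is any positive measurable function $s(x,y)$, for example $\exp(f_\theta(x)^\top f_\theta(y)/\beta)$.

A *design* gives anchor $i$ a candidate set $S_i\ni i$. Define

$$q_s(j\mid x,y_S)=\frac{s(x,y_j)}{\sum_{l\in S}s(x,y_l)},\qquad \Lambda(s)=\prod_{i=1}^N q_s(i\mid X_i,Y_{S_i}),\qquad R(s)=\frac{\Lambda(s)}{\Lambda(r)}.$$

For a jointly measurable family $(s_\theta)_{\theta\in\Theta}$ and a prior $\pi$, the *contrastive posterior* is $\pi_N(d\theta)\propto\Lambda(s_\theta)\pi(d\theta)$. A flat prior gives (1). The model is *well specified* at $\theta_0$ if $s_{\theta_0}(x,y)=c(x)r(x,y)$ for some function $c$.

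We focus on two designs, each with $B\ge2$ candidates per anchor.

- **Batches.** The indices are partitioned into sets of size $B$, and $S_i$ is the set containing $i$. We allow $B=N$.
- **Queue.** Here $S_i=\{i-B+1,\dots,i\}$, and the $Y_j$ with $j\le0$ are additional independent draws from $P_Y$. This is the sharing pattern of MoCo [3], with all candidates scored by the same encoder.

An exponent $\lambda>0$ is *valid* for a design if $\mathbb E R(s)^\lambda\le1$ for all $P$ and $s$. A true likelihood ratio satisfies this with $\lambda=1$.

### 2.2 Finite-Sample Guarantees

Call a design *balanced* if the sets $S_i$ are independent of each other and of the data, and $\Pr(S_i=S)=\Pr(S_j=S)$ whenever $i,j\in S$. Batches are balanced. So is drawing a fixed number of negatives for each anchor uniformly from the rest of the dataset.

**Theorem 1.** *For every balanced design, the exponent $1$ is valid. If every anchor has a negative, no larger exponent is valid.*

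A queue is not balanced, since $Y_j$ serves as a negative only for later anchors.

**Theorem 2.** *For the queue, the exponent $1/8$ is valid for all $B$ and $N$. The exponent $1$ is not: for every sufficiently large $B$ and all $N\ge N_0(B)$, some $P$ and $s$ have $\mathbb E R(s)\ge1.05^N$.*

Two other designs show how much the sharing pattern matters.

**Proposition 3.**

*(a) If all anchors use one frozen bank of $B-1$ additional independent negatives, every valid exponent is at most $B/(N+B-1)$.*

*(b) If negatives come from a cyclic shift, $S_i=\{i-1,i\}\bmod N$ with $N\ge3$, the exponent $1$ is valid if and only if $N$ is not divisible by $4$.*

Part (b) is a reduction to a theorem on tournaments [4]. A valid exponent turns the posterior into a confidence procedure.

**Corollary 4.** *Let $\lambda$ be valid and the model well specified at $\theta_0$. The set*

$$C_\delta=\Big\{\theta:\ \Lambda(s_\theta)^\lambda>\delta\int\Lambda(s_{\theta'})^\lambda\,\pi(d\theta')\Big\}$$

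*has mass at least $1-\delta$ under the posterior proportional to $\Lambda^\lambda\pi$. It also contains $\theta_0$ with probability at least $1-\delta$. For batches arriving in sequence, coverage holds at all times simultaneously.*

### 2.3 Posterior Contraction

We measure error on a fresh retrieval task with $k$ candidates, using the squared Hellinger distance

$$h_k(s)=1-\mathbb E\sum_{j=1}^k\sqrt{q_r(j\mid X_1,Y_{1:k})\,q_s(j\mid X_1,Y_{1:k})}.$$

Let $\mathcal E(\theta)=-N^{-1}\mathbb E\log R(s_\theta)$ be the excess InfoNCE risk over the optimal score $r$. Put

$$\Delta=\inf_\rho\Big\{\int\mathcal E\,d\rho+\frac{\mathrm{KL}(\rho\|\pi)}N\Big\},$$

where $\rho$ ranges over probability measures on $\Theta$.

**Theorem 5.** *Suppose that there are $\theta_1,\dots,\theta_M$ such that every $\theta\in\Theta$ has $\|\log s_\theta-\log s_{\theta_j}\|_\infty\le\varepsilon$ for some $j$. Let $\kappa=2$ for batches and $\kappa=32$ for the queue. For every $2\le k\le B$,*

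$$\mathbb E\int h_k(s_\theta)\,\pi_N(d\theta)\le2k\Big(\Delta+\frac{\kappa\log M}{N}\Big)+(4k+1)\varepsilon .$$

*The same bound holds for $\mathbb E h_k(s_{\hat\theta})$, where $\hat\theta$ is any measurable maximizer of $\Lambda(s_\theta)$.*

The posterior here is untempered, even for the queue. The model need not be well specified, and the scores need not be bounded.

For example, let $\pi$ be uniform on the unit ball of $\mathbb R^p$. Let $f_\theta(x)$ have unit norm and be $G$-Lipschitz in $\theta$. At temperature $\beta$, the bound is at most

$$2k\min_\theta\mathcal E(\theta)+\frac kN\Big(2(\kappa+1)\,p\log\big(1+4GN/\beta\big)+9\Big).\tag{2}$$

Appendix D.2 shows that the order $k/N$ is necessary in general.

### 2.4 Credible Sets Are Conservative

We now assume a regular model:

- $\Theta\subset\mathbb R^p$ is compact and convex, and the model is well specified at an interior point $\theta_0$.
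- $\log s_\theta$ and its first three $\theta$-derivatives are uniformly bounded.
- The prior has a continuous density that is positive at $\theta_0$.
- With $g=\nabla\log s_{\theta_0}$, neither $s_\theta/r$ for $\theta\ne\theta_0$, nor $v^\top g$ for $v\ne0$, is a.e. a function of $x$ alone.

For $B$ candidates, define

$$U=g(X_1,Y_1)-\sum_{j=1}^Bq_r(j\mid X_1,Y_{1:B})\,g(X_1,Y_j),$$

$$H_B=\operatorname{Cov}(U),\qquad D_B=\operatorname{Cov}\big(\mathbb E[U\mid Y_{1:B}]\big).$$

For $B=\infty$, replace the sum by $\mathbb E[g(X_1,Y_1)\mid X_1]$.

**Theorem 6.** *Let $N\to\infty$, with batches of size $B_N\to B\in\{2,3,\dots,\infty\}$ or a queue of fixed size $B$. The posterior law of $\sqrt N(\theta-\hat\theta)$ converges to $\mathcal N(0,H_B^{-1})$ in total variation, in probability. Moreover,*

$$\sqrt N(\hat\theta-\theta_0)\Rightarrow\mathcal N\big(0,\;H_B^{-1}-H_B^{-1}DH_B^{-1}\big),\qquad D\succeq0 .$$

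*For batches $D=D_B$, and for the queue $D$ is given by (9). Consequently, if $C$ is open, convex and symmetric with $\mathcal N(0,H_B^{-1})(C)=1-\delta$, the credible set $\hat\theta+C/\sqrt N$ has asymptotic coverage at least $1-\delta$.*

**Comparison with infinitely many negatives.** The target of [1] replaces each denominator by its population mean. This gives an ordinary conditional likelihood, whose maximizer has asymptotic covariance $H_\infty^{-1}$. By bounded convergence, $H_B\to H_\infty$ and $D_B\to D_\infty$. Hence, whenever $D_\infty H_\infty^{-1}v\ne0$, every sufficiently large *finite* batch size estimates $v^\top\theta_0$ with strictly smaller asymptotic variance than infinitely many negatives do.

## 3 Conclusion and Limitations

In a well-specified model, in-batch negatives support conservative inference with no correction, and a queue needs only a constant one. The best universal exponent for queues remains open. Our coverage statements require correct specification, and Theorem 5 multiplies the approximation error by $2k$. Our designs keep the positive in the denominator and use one view of each negative. They do not cover losses that use both views as negatives. We report no experiments.

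## A More Related Work

**Contrastive Likelihoods.** With fresh negatives for each anchor, (1) is a true conditional likelihood, whose maximizer is analyzed in [5]. Sonobe et al. [6] prove a Bernstein–von Mises theorem for binary noise-contrastive estimation. For general loss-based posteriors, normal limits and the mismatch with the sampling covariance are standard [7]. That theory does not give the sign of the mismatch. *We determine the sign under shared negatives and add finite-sample guarantees.*

**Generalization with Shared Negatives.** Van Elst and Ghoshdastidar [8] prove PAC-Bayes certificates for in-batch negatives. Their bounded-differences certificate has order $N^{-1/2}$ up to a logarithm, with constant $4/\beta+(B-1)\log\frac{B-1+e^{2/\beta}}B$. Li et al. [9] also treat shared negatives, and the bound in [1] carries a factor $e^{4/\beta}$. These results control the contrastive risk itself, and remain informative for badly specified models. *For models near the truth, (2) gives a fast rate in retrieval distance with no exponential temperature factor.*

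**Stratified Sampling.** Given the candidates, a batch is a case–control study with one observation per stratum. Variance reductions of the kind in Theorem 6 are classical for a fixed number of large strata [10]. For the analogue of $B=N$ in missing-data regression, Zhao and Ma [11] show that the empirical marginal is more efficient than the true one. The AM–GM step in Theorem 1 goes back to Hoeffding [12], and a similar argument yields two-sample e-values in [13]. Corollary 4 uses the prior–posterior ratio construction [14], and Theorem 5 adapts Walker's square-root argument [15]. *Our contribution here is the application to contrastive designs at every batch size.*

**Sliding Windows.** Step 1 of Lemma 7 is the exchangeability argument behind conformal martingales [16]. With one negative per anchor, window products count walks in tournaments, which are bounded sharply in [17]. *We know of no earlier inequality for longer windows with an exponent independent of their length.*

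## B Proofs of Theorem 1 and Corollary 4

Write $\mathbf Y$ for all the candidates. Given $\mathbf Y$, the anchors are independent, and $X_i$ has density $r(\cdot,Y_i)$ with respect to $P_X$. For $0<\lambda\le1$, put

$$a_\lambda(j;y_S)=\int r(x,y_j)\Big(\frac{q_s(j)}{q_r(j)}\Big)^\lambda dP_X=\int\Big(\sum_{l\in S}r(x,y_l)\Big)q_r(j)^{1-\lambda}q_s(j)^\lambda\,dP_X,$$

where we suppress the arguments $(x,y_S)$. Since $\int r(x,y)\,dP_X=1$,

$$\sum_{j\in S}a_1(j;y_S)=|S|,\qquad\sum_{j\in S}a_{1/2}(j;y_S)=|S|\big(1-\eta(y_S)\big),\tag{3}$$

where

$$\eta(y_S)=\int\frac1{|S|}\sum_{l\in S}r(x,y_l)\Big(1-\sum_{j\in S}\sqrt{q_r(j)q_s(j)}\Big)dP_X\in[0,1).$$

By symmetry, $\mathbb E\eta(Y_{1:k})=h_k(s)$.

*Proof of Theorem 1.* Let $w(S)$ be the common value of $\Pr(S_i=S)$ for $i\in S$. Conditional independence gives

$$\mathbb E[R(s)\mid\mathbf Y]=\prod_ib_i,\qquad b_i=\sum_{S\ni i}w(S)\,a_1(i;Y_S).$$

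By (3), $\sum_ib_i=\sum_Sw(S)|S|=N$. The AM–GM inequality gives $\prod_ib_i\le1$.

For sharpness, let $X$ and $Y$ be independent uniform signs, so that $r=1$. Take a smooth family with $s_0=1$, and let $\ell(\theta)=\log R(s_\theta)$. If $\lambda$ is valid, then $\mathbb Ee^{\lambda\ell(\theta)}$ is maximal at $\theta=0$. Its second derivative gives

$$\lambda\,\mathbb E\ell'(0)^2\le-\mathbb E\ell''(0).\tag{4}$$

For $s_\theta=e^{\theta xy}$ we have $\ell'(0)=\sum_iX_i(Y_i-\bar Y_{S_i})$, where the bar denotes an average. Both $\mathbb E\ell'(0)^2$ and $-\mathbb E\ell''(0)$ equal $\sum_i\mathbb E(1-1/|S_i|)>0$. Thus $\lambda\le1$. □

*Proof of Corollary 4.* Outside $C_\delta$, the posterior density relative to $\pi$ is at most $\delta$, which proves the first claim. Next, $\theta_0\notin C_\delta$ exactly when $\int R(s_\theta)^\lambda d\pi\ge1/\delta$. This integral has mean at most one, so Markov's inequality applies. Over successive independent batches it is a nonnegative supermartingale, so Ville's inequality applies. □

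## C Proofs of Theorem 2 and Proposition 3

Queue windows whose indices agree modulo $B$ are disjoint. Hölder's inequality over the $B$ residue classes therefore gives, for nonnegative $F_i$,

$$\mathbb E\prod_iF_i(Y_{S_i})\le\prod_i\big(\mathbb EF_i(Y_{S_i})^B\big)^{1/B}.\tag{5}$$

Used directly, (5) yields only the exponent $1/B$. The next lemma applies it after averaging over half a window, which makes high moments small.

**Lemma 7.** *Let $a(j;y_S)>0$ depend only on $y_j$ and the multiset of the $B$ entries of $y_S$. Suppose that $\sum_{j\in S}a(j;y_S)=B$. For i.i.d. $Y_j$ and queue windows $S_i$,*

$$\mathbb E\prod_{i=1}^Na(i;Y_{S_i})^{1/8}\le1 .$$

*Proof.* Partition the integers into blocks $\{lB+1,\dots,lB+B\}$. Form a second partition by shifting these blocks by $\lfloor B/2\rfloor$.

Let $I_1$ contain those $i\in\{1,\dots,N\}$ whose position in their block of the first partition exceeds $B/2$. The remaining indices form $I_2$, and their positions in the second partition exceed $B/2$. For $i\in I_e$, let $T_i$ be the initial segment, ending at $i$, of its block in partition $e$. Then $T_i\subset S_i$ and $|T_i|\ge B/2$. Define

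$$A_i=\frac1{|T_i|}\sum_{j\in T_i}\sqrt{a(j;Y_{S_i})},\qquad F_i=\frac{\sqrt{a(i;Y_{S_i})}}{A_i}.$$

*Step 1: $\mathbb E\prod_{i\in I_e}F_i=1$ for $e=1,2$.* Take the last block of partition $e$ that meets $I_e$, and condition on all variables before it. This fixes the factors from earlier blocks.

Let $i$ be the smallest index of $I_e$ in this block. Every later factor is invariant under permutations of $Y_{T_i}$, while the average of $F_i$ over these permutations is one. By exchangeability, deleting $F_i$ leaves the expectation unchanged. Delete the other factors of the block in increasing order, and then repeat with the preceding block.

*Step 2: $\mathbb EA_i^{B/2}\le1$.* By exchangeability, we may fix the values in the window and replace $T_i$ by a uniformly random subset $T$ of the same size $\tau B$, where $\tau\ge1/2$. Put $z_j=\sqrt{a(j;Y_{S_i})}-1$ and $V=\sum_jz_j^2$. The constraint $\sum_j(1+z_j)^2=B$ gives $\sum_jz_j=-V/2$.

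The indicators $\mathbf 1\{j\in T\}$ are negatively associated [18]. In particular, for coefficients $c_j$ of one sign,

$$\mathbb E\exp\sum_{j\in T}c_j\le\prod_j\mathbb Ee^{c_j\mathbf 1\{j\in T\}}\le\exp\sum_j\big(\tau c_j+c_j^2/8\big),$$

where the last step is Hoeffding's lemma. Separate the positive and negative $z_j$ by Cauchy–Schwarz, and apply this bound to each group with $c_j=2z_j$. Since $1+u\le e^u$, we obtain

$$\mathbb E_T\Big(1+\frac1{|T|}\sum_{j\in T}z_j\Big)^{|T|}\le\mathbb E_T\exp\sum_{j\in T}z_j\le\exp\Big(-\frac{\tau V}2+\frac V4\Big)\le1 .$$

Thus $\mathbb EA_i^{|T_i|}\le1$. Jensen's inequality and $|T_i|\ge B/2$ give the claim.

*Step 3.* Step 2 and (5) give $\mathbb E\prod_iA_i^{1/2}\le1$. Finally,

$$\prod_ia(i;Y_{S_i})^{1/8}=\Big(\prod_{i\in I_1}F_i\Big)^{1/4}\Big(\prod_{i\in I_2}F_i\Big)^{1/4}\Big(\prod_iA_i^{1/2}\Big)^{1/2},$$

and Hölder's inequality finishes the proof. □

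### C.1 Proof of Theorem 2

Conditional independence and Jensen's inequality give $\mathbb E[R^{1/8}\mid\mathbf Y]\le\prod_ia_1(i;Y_{S_i})^{1/8}$. Validity follows from (3) and Lemma 7.

For the counterexample, take uniform marginals on $\mathbb R/\mathbb Z$. With $u=y-x\bmod1$, let

$$r(x,y)=0.05+19\cdot\mathbf 1\{0<u<0.05\},\qquad s_t(x,y)=\exp\big(tu\,\mathbf 1\{u<1/2\}\big).$$

As $t\to\infty$, this score selects the candidate farthest ahead of $x$ within half a turn.

The increments $Y_j-Y_{j-1}\bmod1$ are i.i.d. uniform. Let $\Omega$ be the event that, in every window, the $B-1$ increments sum to less than $0.45$.

On $\Omega$, fix $j\in S_i$ and $x\in(Y_j-0.05,Y_j)$. The point $Y_i$ is ahead of $x$ by less than $1/2$. Every other candidate lies between $x$ and $Y_i$, or behind $x$ by less than $0.45$. Hence $q_{s_t}(i\mid x,Y_{S_i})\to1$, and so $\liminf_ta_1(i;Y_{S_i})\ge0.95B$. Fatou's lemma gives

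$$\liminf_{t\to\infty}\mathbb ER(s_t)\ge(0.95B)^N\Pr(\Omega).$$

Split the increments into consecutive groups of length $L=\lceil B/10\rceil$. Each window meets at most $11$ groups, so $\Omega$ holds if every group sums to less than $0.45/11$. Therefore

$$\Pr(\Omega)\ge\Big(\frac{(0.45/11)^L}{L!}\Big)^{(N+B)/L+1}.$$

As $N\to\infty$, the $N$th root of the resulting lower bound tends to $0.95B(0.45/11)/(L!)^{1/L}$. By Stirling's formula, this tends to $0.95\cdot4.5e/11>1.056$ as $B\to\infty$. □

### C.2 Proof of Proposition 3

(a) Take independent uniform signs and $s_\theta=e^{\theta y}$. Let the bank be $Z_1,\dots,Z_{B-1}$. Then $\ell'(0)=B^{-1}\sum_i\big((B-1)Y_i-\sum_lZ_l\big)$, so

$$\mathbb E\ell'(0)^2=\frac{N(B-1)(N+B-1)}{B^2},\qquad-\mathbb E\ell''(0)=\frac{N(B-1)}B .$$

Now apply (4).

(b) Divide the largest number of directed $N$-cycles in an $n$-vertex tournament by the expected number in a uniformly random tournament. Let $c(N)$ be the limit of this ratio as $n\to\infty$. Grzesik et al. [4] prove that $c(N)=1$ if $4\nmid N$, and $c(N)>1$ otherwise. We show that $\sup_{P,s}\mathbb ER(s)=c(N)$.

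Write $a(y,y')$ for $a_1$ with positive $y$ and negative $y'$. Then $a(y,y')+a(y',y)=2$ and $\mathbb ER=\mathbb E\prod_ia(Y_i,Y_{i-1})$. On $n$ i.i.d. points, independently orient each edge as $u\to v$ with probability $a(Y_v,Y_u)/2$. The expected cycle ratio of this tournament is $\mathbb ER$, so $\mathbb ER\le c(N)$.

Conversely, take any tournament on $\{1,\dots,n\}$ and uniform marginals. Let $r(x,y)=\epsilon+(1-\epsilon)n\mathbf 1\{x=y\}$. Set $s(x,y)$ equal to $t$, $1$ or $1/t$ according as $x\to y$, $x=y$ or $y\to x$. As $\epsilon\to0$ and $t\to\infty$, we have $a(y,y')\to2\cdot\mathbf 1\{y'\to y\}$ for $y\ne y'$. Thus $\sup\mathbb ER$ is at least $2^NN/n^N$ times the number of $N$-cycles. Choose extremal tournaments and let $n\to\infty$. □

## D Contraction

**Lemma 8.** *For $2\le k\le B$ and $\kappa$ as in Theorem 5,*

$$\mathbb ER(s)^{1/\kappa}\le\exp\Big(-\frac{Nh_k(s)}{2k\kappa}\Big).$$

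*Proof.* Fix $x$ and $y_S$ with $|S|=B$, and write $p_j=q_r(j)$ and $q_j=q_s(j)$. For $T\subset S$, let $\alpha_T=\sum_{j\in T}\sqrt{p_jq_j}\big/\sqrt{p(T)q(T)}$. This is the affinity of the two softmax laws on $T$. Then

$$\sum_{j\in T}(\sqrt{p_j}-\sqrt{q_j})^2=p(T)+q(T)-2\alpha_T\sqrt{p(T)q(T)}\ge p(T)(1-\alpha_T^2)\ge p(T)(1-\alpha_T).$$

Average over all $T$ of size $k$, multiply by $k^{-1}\sum_{l\in S}r(x,y_l)$, and integrate over $x$. This gives

$$2\eta(y_S)\ge\binom Bk^{-1}\sum_{|T|=k}\eta(y_T).$$

The right side is an average, over permutations, of means over $n=\lfloor B/k\rfloor$ disjoint subsets [12]. Note that $B/(2k)\le n\le B/2$. For $\gamma>0$, Jensen's inequality and $\eta\in[0,1]$ yield

$$\mathbb Ee^{-\gamma B\eta(Y_S)}\le\big(\mathbb Ee^{-\gamma\eta(Y_{1:k})}\big)^n\le\exp\Big(-(1-e^{-\gamma})\frac{Bh_k}{2k}\Big).\tag{6}$$

*Batches.* By (3) and AM–GM, each batch $S$ contributes a factor of at most $(1-\eta(Y_S))^B$ to $\mathbb E[R^{1/2}\mid\mathbf Y]$. Apply (6) with $\gamma=1$ to the $N/B$ independent batches. This gives $\mathbb ER^{1/2}\le e^{-Nh_k/(4k)}$.

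*Queue.* Let $\eta_i=\eta(Y_{S_i})$. By (3), Lemma 7 applies to $a_{1/2}/(1-\eta)$. Jensen's inequality, followed by Cauchy–Schwarz and that lemma, gives

$$\mathbb ER^{1/32}\le\mathbb E\prod_ia_{1/2}(i;Y_{S_i})^{1/16}\le\Big(\mathbb E\prod_i(1-\eta_i)^{1/8}\Big)^{1/2}.$$

By (5), the right side is at most $(\mathbb Ee^{-B\eta_1/8})^{N/(2B)}$. By (6) and $1-e^{-1/8}>1/9$, this is at most $e^{-Nh_k/(36k)}$, which suffices. □

### D.1 Proof of Theorem 5

Write $R_\theta=R(s_\theta)$ and $h_\theta=h_k(s_\theta)$. Put

$$c=\frac N{2k},\qquad Z=\int R_\theta\,d\pi,\qquad W=\sum_{j=1}^M\big(R_{\theta_j}e^{ch_{\theta_j}}\big)^{1/\kappa}.$$

Lemma 8 gives $\mathbb EW\le M$.

If two log-scores differ by at most $\varepsilon$, their log-softmax probabilities differ by at most $2\varepsilon$. So each $\theta$ has an index $j$ with $R_\theta\le e^{2N\varepsilon}R_{\theta_j}$ and $h_\theta\le h_{\theta_j}+\varepsilon$. Hence

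$$R_\theta e^{ch_\theta}\le e^{(2N+c)\varepsilon}W^\kappa\quad\text{for all }\theta.\tag{7}$$

Integrate against $\pi$, divide by $Z$, and use Jensen's inequality:

$$c\int h_\theta\,d\pi_N\le-\log Z+(2N+c)\varepsilon+\kappa\log W.\tag{8}$$

Since $R_{\hat\theta}\ge Z$, (7) gives the same bound for $ch_{\hat\theta}$.

For every $\rho$, we have $-\log Z\le-\int\log R_\theta\,d\rho+\mathrm{KL}(\rho\|\pi)$. Thus $\mathbb E(-\log Z)\le N\Delta$. Also $\mathbb E\log W\le\log M$. Take expectations in (8) and divide by $c$. □

### D.2 The Parametric Bound and the Factor $k$

For (2), the log-score is $(2G/\beta)$-Lipschitz in $\theta$. Take $\varepsilon=1/N$ and $d=\beta/(2GN)$. The unit ball has a $d$-net of size at most $(1+2/d)^p$.

Let $\theta^*$ minimize $\mathcal E$, and let $\rho$ be uniform on $(1-t)\theta^*+t\Theta$ with $t=d/(2+d)$. This set lies within distance $d$ of $\theta^*$ and has prior mass $t^p$. Hence $\Delta\le\mathcal E(\theta^*)+\big(2+p\log(1+2/d)\big)/N$, and (2) follows.

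For the lower bound, use batches, with $Y$ uniform on $\{1,\dots,2N\}$ and independent of $X$. Put a uniform prior on $s_0=1$ and the $2N$ scores $s_j=1+t\mathbf 1\{y=j\}$. At least $N$ values $j$ are unobserved, and their scores have the same likelihood as $s_0$. So $s_0$ has posterior mass at most $1/(N+1)$.

A given $j$ appears exactly once among $k$ fresh candidates with probability at least $k/(4N)$. Thus $\lim_{t\to\infty}h_k(s_j)\ge(1-k^{-1/2})k/(4N)$. For large $t$, the posterior mean of $h_k$ is at least $k/(25N)$. Theorem 5 gives $O(k\log N/N)$ for this model.

## E Proof of Theorem 6

Let $L_N(\theta)=-N^{-1}\log R(s_\theta)$. Its first three derivatives are bounded uniformly in $N$ and $B$, since they are polynomials in softmax averages of bounded functions.

**Laws of large numbers.** Each summand of $L_N(\theta)$ or $\nabla^2L_N(\theta_0)$ is a Lipschitz function of bounded functions of $(X_i,Y_i)$ and of bounded averages over $S_i$. The averages in the denominators are bounded away from zero. Replacing one pair changes its own summand by $O(1)$, and at most $|S_i|-1$ others by $O(1/|S_i|)$. The Efron–Stein inequality therefore gives variance $O(1/N)$. The expectations converge, using bounded convergence when $B_N\to\infty$.

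Given $X_i$ and the unordered candidates, the identity of the positive has law $q_r$. The limit of $L_N(\theta)$ is therefore an expected Kullback–Leibler divergence, and the information identity gives $\nabla^2L_N(\theta_0)\to H_B$. For $B=\infty$, the same statements hold with the conditional law of $Y$ given $X$ in place of $q_r$. Our identifiability assumptions make the limit of $L_N$ positive away from $\theta_0$, and give $H_B\succ0$. The convergence of $L_N$ is uniform by equicontinuity.

**The posterior.** It follows that $\hat\theta\to\theta_0$. With probability tending to one, $\nabla^2L_N\succeq H_B/2$ on a fixed ball around $\theta_0$, and $L_N-L_N(\hat\theta)$ exceeds a positive constant outside it. Inside the ball, Taylor's theorem gives

$$N\big(L_N(\hat\theta+z/\sqrt N)-L_N(\hat\theta)\big)\to\tfrac12z^\top H_Bz,$$

and the left side is at least $z^\top H_Bz/4$. The contribution from outside the ball is exponentially small. Dominated convergence proves the total variation limit.

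**The gradient at $\theta_0$.** Write $-N\nabla L_N(\theta_0)=\sum_iU_i$, with one term per anchor. Then $m_i:=\mathbb E[U_i\mid\mathbf Y]=\phi(i;Y_{S_i})$, where

$$\phi(j;y_S)=\int r(x,y_j)\Big(g(x,y_j)-\sum_{l\in S}q_r(l\mid x,y_S)\,g(x,y_l)\Big)dP_X .$$

The definition of $q_r$ gives $\sum_{j\in S}\phi(j;y_S)=0$.

For batches, this implies $\sum_iU_i=\sum_i(U_i-m_i)$ exactly. Given $\mathbf Y$, these terms are independent, centered and bounded. The Efron–Stein argument above also gives $N^{-1}\sum_i\operatorname{Cov}(U_i\mid\mathbf Y)\to H_B-D_B$. By the conditional Lindeberg theorem, $N^{-1/2}\sum_iU_i\Rightarrow\mathcal N(0,H_B-D_B)$.

For the queue, $(U_i)$ is stationary, centered, bounded and $(B-1)$-dependent. Fix a lag $1\le d<B$, and let $O=S_i\cap S_{i+d}$. This set has $B-d$ elements, contains $i$, and omits $i+d$.

Put $\chi_d=\mathbb E[m_{i+d}\mid Y_O]$, a symmetric function of $Y_O$. By exchangeability, $\chi_d$ also equals $\mathbb E[\phi(j;Y_{S_i})\mid Y_O]$ for each of the $d$ indices $j\in S_i\setminus O$. Conditional independence, symmetry and $\sum_j\phi(j;\cdot)=0$ give, in turn,

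$$\mathbb EU_iU_{i+d}^\top=\mathbb Em_i\chi_d^\top=\frac1{B-d}\sum_{j\in O}\mathbb E\,\phi(j;Y_{S_i})\chi_d^\top=-\frac d{B-d}\,\mathbb E\chi_d\chi_d^\top .$$

The central limit theorem for finitely dependent sequences gives the limiting covariance $H_B-D$, where

$$D=2\sum_{d=1}^{B-1}\frac d{B-d}\,\mathbb E\chi_d\chi_d^\top\succeq0.\tag{9}$$

**Coverage.** Expanding $\nabla L_N(\hat\theta)=0$ gives $\sqrt N(\hat\theta-\theta_0)=H_B^{-1}N^{-1/2}\sum_iU_i+o_P(1)$, which has the stated limit. By Anderson's inequality, reducing the covariance of a centered Gaussian cannot reduce the mass of a symmetric convex set. The portmanteau theorem for the open set $C$ completes the proof. □
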